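# A Short Proof of Coordinated Robot Navigation via Hierarchical 2-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract—** Arslan, Guralnik and Koditschek constructed a hybrid controller that steers $n$ perfectly sensed, velocity-controlled spheres in obstacle-free $\mathbb R^d$, $d\ge2$, from almost every initial configuration to a goal. The motion avoids collisions and passes through a sequence of 2-means cluster hierarchies. We give a short, self-contained proof of this theorem, keeping their switching scheme and replacing its three components. In suitable coordinates, every clustering or collision constraint bounds one scalar from below by a function of the preceding coordinates. One scalar linear differential equation, used $n-1$ times, then gives both invariance and convergence. The controller makes at most $\frac12(n-1)(n-2)$ switches and costs $O(dn^2)$ real operations per evaluation. It converges from every collision-free configuration, given a hierarchy that the configuration supports.

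**Index Terms—** multirobot navigation, hierarchical clustering, configuration space, barrier functions, cascade systems, hybrid control.

## I. Introduction

A cluster hierarchy records which robots of a team belong together at each scale, while leaving their exact positions free. To use hierarchies for control, one must be able to move the team without changing its hierarchy, and to change the hierarchy on demand. Arslan, Guralnik and Koditschek [1] did both for spheres under divisive 2-means clustering. Their main result is a reactive hybrid controller, of cost quadratic in the number of robots, that brings almost every configuration to a prescribed goal without collisions [1, Theorem 1, with Theorems 4–6].

Most of their proof concerns motion within one hierarchy. Their vector field switches among attracting, separating and split-preserving modes. Its analysis takes thirteen propositions and eleven lemmas, which organize exponentially many local policies by a priority function and a "prepares" graph.

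We replace that analysis by a change of coordinates. A configuration is described by its centroid, the directions between sibling centroids, the ratios of the distances between those centroids, and the overall scale. The centroid and the directions are unconstrained. Each ratio must be at least as large as certain functions of the earlier coordinates, and collisions are excluded by a lower bound on the scale. We therefore turn all directions toward their goal values at once, and let each scalar track the larger of its goal value and its anticipated lower bounds. The other two components are also elementary. Trees are rearranged by shortening one path at a time, and a configuration supporting two adjacent trees is built on a line.

**Table I. The three components**

| Problem | Task | Solution | Theorem | Counterpart in [1] |
|---|---|---|---|---|
| 1 | Move within a hierarchy | Section V-B | 2 | Theorem 4 |
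| 2 | Choose the next hierarchy | Section V-C | 3 | Theorem 5 |
| 3 | Support two hierarchies at once | Section V-D | 4 | Theorem 6 |

Theorem 1 combines these components. It has the same strata, switching scheme and complexity bounds as [1]. It allows arbitrary radii and arbitrary goals, including goals on the boundary of a stratum, and it has no exceptional set of initial configurations. The assumption $d\ge2$ is implicit in [1] and is necessary, since robots on a line cannot change their order. We prove the theorem with our own components and do not reanalyze the particular formulas of [1].

Section II reviews earlier work, and Section III fixes notation. Section IV states the main theorem and reduces it to three problems, which Section V solves. Section VI concludes. The two appendices contain the remaining proofs. No result of [1] is used.

## II. Related Literature

### A. Reactive Motion Planning

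Many feedback planners for groups of disks rest on navigation functions [5], [6]. The controller of [1] instead uses sequential composition [7], as do its predecessors for point particles [2], [3]. The framework of Sections III and IV is due to these three papers. We know of no earlier proof of the theorem for spheres other than that of [1].

Our analytic tools are standard. The inequality $\dot b\ge-b$, which keeps a quantity $b$ nonnegative, is a control barrier function condition [8]. Closed-form controllers for some families of simultaneous barrier conditions appear in [9]. Passing stability along a cascade of stable linear filters is an elementary instance of input-to-state stability [10]. Our contribution is to put all the constraints of a 2-means stratum, including collisions, into a triangular form to which these tools apply.

### B. Hierarchies and Tree Rearrangements

Differences of sibling centroids are a weighted form of the Haar transform of a dendrogram [11]. Directions and distance ratios are familiar coordinates on configuration spaces [12]. The idea that the sibling directions carry the topology of a stratum is due to Baryshnikov and Guralnik, as reported in [1, Section V-A]. The field of [1] also works by aligning these directions and pushing siblings apart.

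Nearest neighbor interchanges go back to Robinson [13]. The bounds in Theorem 3 were obtained in [4] for a different rule. Our rule unites the two halves of a minimal missing cluster, a device also used by Collienne and Matsen [14] for prune-and-regraft moves. Collinear intermediate configurations are common in topological motion planning [15]. Here they replace the Napoleon triangles of [1], [3].

## III. Hierarchical Abstraction

### A. Configuration Space

Fix $n\ge2$, $d\ge2$, labels $J=\{1,\dots,n\}$ and radii $r_i\ge0$. The configuration space is

$$\mathrm{Conf}:=\{x\in(\mathbb R^d)^J:\ \|x_i-x_j\|>r_i+r_j\ \text{ for all } i\ne j\}.\tag{1}$$

The controller observes $x$ and commands $\dot x$. We write $c(x|I):=|I|^{-1}\sum_{i\in I}x_i$ for the centroid of $I\subseteq J$. Costs count real arithmetic operations, square roots and comparisons.

### B. Cluster Hierarchies

A *tree*, or *hierarchy*, is a rooted binary tree with leaf set $J$. Each vertex is identified with its *cluster*, the set of leaves below it. A tree has $n-1$ nonsingleton clusters. For a tree $\tau$ we list them as $P_1,\dots,P_{n-1}$, with children before parents, and denote the children of $P_k$ by $L_k$ and $R_k$. Thus $|P_1|=2$ and $P_{n-1}=J$.

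### C. Configuration Hierarchies

A configuration $x\in\mathrm{Conf}$ *supports* $\tau$ if every ordered pair $I,I'$ of siblings in $\tau$ has distinct centroids and satisfies

$$\|x_i-c(x|I)\|\le\|x_i-c(x|I')\|\qquad\text{for all } i\in I.\tag{2}$$

These configurations form the *stratum* $\mathfrak S(\tau)$. This is the 2-means stratum of [1], where (2) is expressed by the signed distance to the bisector of the two centroids.

**Lemma 1.** *Every configuration in* $\mathrm{Conf}$ *supports some tree.*

*Proof.* This is standard; see Appendix II-A. ∎

### D. Adjacent Trees

Suppose that $A,B$ are siblings in a tree and that $C$ is the sibling of $A\cup B$. A *nearest neighbor interchange* (NNI) replaces the cluster $A\cup B$ by $B\cup C$ and keeps all other clusters. Two trees related by such a move are *NNI-adjacent*.

## IV. Hierarchical Navigation Framework

### A. The Components

**Problem 1.** For $y\in\mathfrak S(\tau)$, construct a vector field $f_{\tau,y}$ under which $\mathfrak S(\tau)$ is positively invariant and $y$ is a stable equilibrium attracting all of $\mathfrak S(\tau)$.

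**Problem 2.** Construct a rule $g_\tau$ that sends each tree $\sigma\ne\tau$ to an NNI-adjacent tree and strictly decreases a nonnegative integer function vanishing only at $\tau$.

**Problem 3.** For NNI-adjacent $\sigma,\gamma$, construct a point $\mathrm{Port}(\sigma,\gamma)$ of their *portal*, the intersection of the interiors of $\mathfrak S(\sigma)$ and $\mathfrak S(\gamma)$.

In [1], Problem 1 permits an exceptional null set. One must then know that the states at which switches occur avoid these sets. This is not automatic, because such states typically lie on stratum boundaries. Solving the stronger problem removes the question.

### B. The Algorithm and Its Correctness

Table II gives the hierarchical navigation control (HNC) algorithm of [1].

**Table II. The HNC algorithm**

> The inputs are a goal $y\in\mathfrak S(\tau)$ and an initial state $x\in\mathfrak S(\sigma)$, together with the trees $\tau$ and $\sigma$.
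>
> 1. If $x\in\mathfrak S(\tau)$, set $\sigma\leftarrow\tau$ and follow $f_{\tau,y}$ from then on.
> 2. Otherwise:
>    - (a) Set $\gamma\leftarrow g_\tau(\sigma)$ and $z\leftarrow\mathrm{Port}(\sigma,\gamma)$.
>    - (b) Follow $f_{\sigma,z}$ until the guard $x\in\mathfrak S(\tau)\cup\mathfrak S(\gamma)$ triggers a switch.
>    - (c) If $x\in\mathfrak S(\tau)$, go to 1. If not, set $\sigma\leftarrow\gamma$ and go to 2(a).

Sibling centroids can merge in a limit, so a stratum need not be closed and a first entry time need not exist. We let a switch occur at any instant when the guard holds. We require only that a guard which holds from some time onward eventually triggers a switch. This covers switching at first entry, whenever that is defined, as well as periodic testing of the guard.

**Theorem 1.** *Let $n,d\ge2$ and $y\in\mathfrak S(\tau)$. Run the HNC algorithm with the components of Section V, from any $x\in\mathrm{Conf}$ and any tree that $x$ supports. Then every execution*

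1. *exists for all $t\ge0$ and stays in the stratum of its current tree, so no collision occurs;*
2. *makes at most $\frac12(n-1)(n-2)$ switches and afterwards remains in $\mathfrak S(\tau)$;*
3. *converges to $y$, and so reaches any neighborhood of $y$ in finite time.*

*Each next tree costs $O(n)$ operations. Each velocity, portal point and guard test costs $O(dn^2)$.*

*Proof.* An initial tree exists by Lemma 1. In step 2 we have $x\in\mathfrak S(\sigma)\setminus\mathfrak S(\tau)$, so $\sigma\neq\tau$. By Theorem 4, $z$ lies in $\mathfrak S(\sigma)$ and in the interior of $\mathfrak S(\gamma)$. By Theorem 2, the state stays in $\mathfrak S(\sigma)$ and approaches $z$. Hence a switch occurs in finite time. By Theorem 3, step 2 is executed at most $\binom{n-1}2$ times. Step 1 then applies, and Theorem 2 gives invariance of $\mathfrak S(\tau)$ and convergence to $y$.

A guard test checks $O(n^2)$ conditions, each of cost $O(d)$ once the centroids are known. The other costs are given in Theorems 2–4. ∎

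## V. Hierarchical Navigation of Euclidean Spheres

### A. Triangular Coordinates on a Stratum

Fix $\tau$, and put $\bar x:=c(x|J)$ and $s_k:=c(x|L_k)-c(x|R_k)$. The linear map $x\mapsto(\bar x,s_1,\dots,s_{n-1})$ is bijective. Its inverse is computed from the root downward by

$$c(x|L_k)=c(x|P_k)+\frac{|R_k|}{|P_k|}s_k,\qquad c(x|R_k)=c(x|P_k)-\frac{|L_k|}{|P_k|}s_k.\tag{3}$$

On the open set where all $s_k\ne0$, define

$$u_k:=\frac{s_k}{\|s_k\|},\quad \lambda_k:=\frac{\|s_k\|}{\|s_1\|}\quad(1\le k<n),\qquad\qquad \lambda_n:=\|s_1\|.$$

Since $\lambda_1=1$, we omit it and order the coordinates as

$$q_1:=(\bar x,u_1,\dots,u_{n-1}),\qquad q_k:=(q_{k-1},\lambda_k)\quad(2\le k\le n).$$

The map $x\mapsto q_n$ is a diffeomorphism onto $\mathbb R^d\times(\mathbb S^{d-1})^{n-1}\times(0,\infty)^{n-1}$.

The normalized configuration $\xi_i:=(x_i-\bar x)/\lambda_n$ has centroid zero and sibling separations $\lambda_ku_k$. By (3), relative positions within a cluster involve only the separations inside that cluster. Consequently:

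- $\xi$ is a polynomial function of $q_{n-1}$;
- relative positions of $\xi$ within $P_k$ depend only on $q_k$;
- for $k\ge2$, those within $L_k$ or within $R_k$ depend only on $q_{k-1}$.

For $2\le k<n$, let $H_k$ be the family of *thresholds*

$$h_{k,i}:=\begin{cases}2\langle c(\xi|L_k)-\xi_i,\ u_k\rangle,& i\in L_k,\\[2pt] 2\langle \xi_i-c(\xi|R_k),\ u_k\rangle,& i\in R_k.\end{cases}\tag{4}$$

Let $H_n$ consist of the thresholds

$$h_{n,ij}:=\frac{r_i+r_j}{\|\xi_i-\xi_j\|},\qquad i\ne j.\tag{5}$$

Every $h\in H_k$ is a function of $q_{k-1}$ alone. It is a polynomial if $k<n$. If $k=n$, it is analytic wherever the $\xi_i$ are distinct.

**Lemma 2.** *A point $q_n$ represents a configuration in $\mathfrak S(\tau)$ if and only if the $\xi_i$ are distinct and*

$$\lambda_k\ge h\quad(h\in H_k,\ 2\le k<n),\qquad\qquad\lambda_n>h\quad(h\in H_n).\tag{6}$$

*Proof.* Condition (2) is unchanged by translation and scaling, and it is automatic for the two leaves of $P_1$. For $2\le k<n$ and $i\in L_k$, expanding the squares gives

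$$\|\xi_i-c(\xi|R_k)\|^2-\|\xi_i-c(\xi|L_k)\|^2=\lambda_k(\lambda_k-h_{k,i}).$$

The case $i\in R_k$ is symmetric. The remaining conditions restate (1), since $x_i-x_j=\lambda_n(\xi_i-\xi_j)$. ∎

### B. Hierarchy Preserving Navigation

Let stars denote the coordinates of the goal $y\in\mathfrak S(\tau)$. The centroid moves along a segment and each direction moves along a great circle:

$$\dot{\bar x}=\bar x^*-\bar x,\qquad \dot u_k=\frac{u_k^*-\langle u_k,u_k^*\rangle u_k}{\|u_k+u_k^*\|}.\tag{7}$$

At $u_k=-u_k^*$ we break the tie by setting $\dot u_k=e_k$, a fixed unit vector orthogonal to $u_k^*$. Then, for $k=2,\dots,n$ in turn, we set

$$\boxed{\ \dot\lambda_k=-\lambda_k+\mu_k,\qquad \mu_k:=\max\Big\{\lambda_k^*,\ \max_{h\in H_k}\,(h+\dot h)\Big\}+\|\dot q_{k-1}\|_\infty.\ }\tag{8}$$

Here $\dot q_{k-1}$ is the velocity already assigned to the earlier coordinates, and $\dot h=Dh(q_{k-1})\,\dot q_{k-1}$. Thus $\mu_k$ is an explicit function of $q_{k-1}$. The maximum keeps $\lambda_k$ above its thresholds. The last term prevents two centers from meeting while they slide along a bisector.

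In the original coordinates, the field is

$$f_{\tau,y}(x)_i:=\dot{\bar x}+\dot\lambda_n\xi_i+\lambda_n\dot\xi_i.\tag{9}$$

Let $\mathcal A$ be the set where $u_k=-u_k^*$ for some $k$. It has measure zero, because it confines some $s_k$ to a ray in $\mathbb R^d$ and $d\ge2$.

**Theorem 2.** *For every tree $\tau$ and every $y\in\mathfrak S(\tau)$, the following hold.*

1. *Each $x\in\mathfrak S(\tau)$ starts a unique $C^1$ trajectory of $f_{\tau,y}$. It exists for all $t\ge0$, is piecewise analytic, and stays in $\mathfrak S(\tau)$.*
2. *The goal $y$ is a stable equilibrium and attracts all of $\mathfrak S(\tau)$.*
3. *The field can be evaluated in $O(dn^2)$ operations. Off $\mathcal A$, it is locally Lipschitz and piecewise smooth.*

*If the denominator and the tie-break in (7) are omitted, the field is locally Lipschitz and piecewise smooth on all of $\mathfrak S(\tau)$, and its flow is jointly continuous. The same conclusions then hold, except that the basin of $y$ is $\mathfrak S(\tau)\setminus\mathcal A$.*

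*Proof.* See Appendix I. ∎

The HNC algorithm uses the first version. The second gives the form of the result stated in [1, Theorem 4], with a continuous flow on the whole stratum and a negligible exceptional set.

### C. Navigation in the Space of Trees

Let $\sigma\ne\tau$, and let $P_k$ be the first cluster in the list for $\tau$ that is missing from $\sigma$. Then $L_k$ and $R_k$ are disjoint clusters of $\sigma$ that are not siblings in $\sigma$. Call the deeper one $A$ and the other $B$, taking $A=L_k$ in case of a tie.

By this choice, the path from $A$ to $B$ in $\sigma$ begins with $A$, its parent $Q$, and its grandparent $G$. Let $A'$ and $Q'$ be the siblings of $A$ and $Q$. Define $g_\tau(\sigma)$ by the NNI move

$$\text{replace } Q\ \text{ by }\ \begin{cases}A\cup Q',&\text{if } B\subseteq Q',\\ A'\cup Q',&\text{otherwise,}\end{cases}\tag{10}$$

and put $g_\tau(\tau):=\tau$. Let $\ell$ be the number of vertices strictly between $A$ and $B$ on the path, and set

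$$V(\sigma):=\binom{n-k-1}{2}+\ell-1,\qquad V(\tau):=0.$$

**Theorem 3.** *For every $\sigma\ne\tau$ we have $0\le V(g_\tau(\sigma))<V(\sigma)\le\binom{n-1}2$. The tree $g_\tau(\sigma)$ can be computed in $O(n)$ operations.*

*Proof.* See Appendix II-B. ∎

### D. Collinear Portals

Let $\gamma$ arise from $\sigma$ by replacing $A\cup B$ with $B\cup C$. The clusters shared by $\sigma$ and $\gamma$ form a rooted tree in which $A\cup B\cup C$ has three children, which we order as $A,B,C$. Every other interior vertex has two children, in any fixed order.

We build $z=\mathrm{Port}(\sigma,\gamma)$ on the first coordinate axis, working upward through this shared tree. Each leaf starts at the origin. At a vertex whose children $K$ have been built, put

$$\rho:=\max_K\max_{i\in K}\big(\|z_i-c(z|K)\|+r_i\big),\qquad D:=2n\rho+1.\tag{11}$$

Translate the children so that their centroids lie, in order, at $0,D$, or at $0,D,2D$ if there are three.

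**Theorem 4.** *For NNI-adjacent trees $\sigma,\gamma$, the point $\mathrm{Port}(\sigma,\gamma)$ is interior to both $\mathfrak S(\sigma)$ and $\mathfrak S(\gamma)$. It can be computed in $O(n^2+dn)$ operations.*

*Proof.* See Appendix II-C. ∎

## VI. Conclusion

The constraints defining a 2-means stratum become triangular when the scale is taken as the last coordinate. Equation (8) then replaces the family of local policies in [1], and the navigation theorem follows for every initial configuration when $d\ge2$.

As in [1], the result assumes centralized, exact sensing and an unbounded workspace without obstacles. The complexity bounds count operations and switches. They do not bound speed, path length or the space occupied. In particular, the diameter of our portal points can grow by a factor of order $n$ at each level of the tree. Since the proof of Theorem 1 accepts any point of the portal, more economical choices can be substituted.

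## Appendix I. Properties of the Hierarchy Preserving Field

We prove Theorem 2. Fix an initial state in $\mathfrak S(\tau)$.

### A. The Centroid and the Directions

The centroid converges exponentially to $\bar x^*$. Write $u_k=u_k^*\cos\phi+w\sin\phi$, where $\phi\in[0,\pi]$ and $w\perp u_k^*$ is a unit vector. Take $w=e_k$ if $\phi=\pi$. Then (7) says that $w$ is constant and

$$\dot\phi=-\sin(\phi/2).$$

So $u_k(t)$ is analytic and $\phi$ decreases to zero.

Away from the antipode the field is smooth, so the solution is unique. A $C^1$ solution starting at the antipode leaves it immediately with velocity $e_k$, which forces $w=e_k$. Hence $q_1(t)$ is unique, and $q_1^*$ is a stable, globally attracting equilibrium.

### B. Existence and Invariance

Suppose that $q_{k-1}(t)$ is a $C^1$ curve on $[0,\infty)$ along which the thresholds in $H_k$ are defined. Then $\mu_k(t)$ is continuous and at least $\lambda_k^*>0$. Equation (8) has the unique solution

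$$\lambda_k(t)=e^{-t}\lambda_k(0)+\int_0^te^{s-t}\mu_k(s)\,ds,\tag{12}$$

which is positive and $C^1$ on $[0,\infty)$. For every $h\in H_k$,

$$\frac{d}{dt}\Big[e^t(\lambda_k-h)\Big]=e^t(\mu_k-h-\dot h)\ \ge\ e^t\,\|\dot q_{k-1}\|_\infty\ \ge\ 0.\tag{13}$$

Thus each inequality $\lambda_k\ge h$ or $\lambda_k>h$ that holds initially holds forever. The thresholds with $k<n$ are defined everywhere. By induction, $q_{n-1}(t)$ exists for all $t\ge0$ and satisfies (6) for $k<n$.

To apply this step with $k=n$, we show that the $\xi_i$ stay distinct. Suppose that $\xi_i(T)=\xi_j(T)$ for some $i\ne j$ and $T>0$. Let $P_k$ be the smallest cluster containing both labels, say with $i\in L_k$ and $j\in R_k$. If $k=1$, then $\xi_i-\xi_j=u_1\ne0$. So $k\ge2$, and (4) gives

$$2\langle\xi_i-\xi_j,\,u_k\rangle=(\lambda_k-h_{k,i})+(\lambda_k-h_{k,j}).$$

Both summands are nonnegative, so both vanish at $T$. The function $e^t(\lambda_k-h_{k,i})$ is nonnegative and nondecreasing, so it vanishes throughout $[0,T]$. By (13), $q_{k-1}$ is constant on that interval, and therefore so is $\lambda_k=h_{k,i}(q_{k-1})$. Since $\xi_i-\xi_j$ depends only on $q_k$, it was already zero at time $0$, a contradiction.

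Hence (12) and (13) also apply with $k=n$. By Lemma 2, the trajectory stays in $\mathfrak S(\tau)$.

### C. Stability and Convergence

Suppose that $q_{k-1}^*$ is a stable equilibrium of its subsystem and that $q_{k-1}(t)\to q_{k-1}^*$. The function $\mu_k$ is continuous near $q_{k-1}^*$. At that point $\dot q_{k-1}$ and all $\dot h$ vanish, and every $h\in H_k$ is at most $\lambda_k^*$ because $y\in\mathfrak S(\tau)$. Therefore $\mu_k(q_{k-1}^*)=\lambda_k^*$, and $\mu_k(t)\to\lambda_k^*$. By (12),

$$|\lambda_k(t)-\lambda_k^*|\le e^{-t}|\lambda_k(0)-\lambda_k^*|+\int_0^te^{s-t}\,|\mu_k(s)-\lambda_k^*|\,ds.$$

The right side tends to zero. By the stability of $q_{k-1}^*$, it is also uniformly small when $q_k(0)$ is near $q_k^*$. Induction on $k$ proves assertion 2.

### D. Cost and Regularity

The coordinates of $x$ and $y$ are found in $O(dn)$ operations by computing centroids upward. At level $k$, the separations $\lambda_ju_j$ with $j<k$ and their velocities are already known. One downward pass of (3) and of its time derivative gives the relative positions and velocities needed for $H_k$, in $O(dn)$ operations. Each $h+\dot h$ then costs $O(d)$. There are $n-1$ levels and $O(n^2)$ thresholds, so (9) costs $O(dn^2)$.

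Off $\mathcal A$, the field is composed of smooth functions and finite maxima, so it is locally Lipschitz and piecewise smooth. Two functions analytic on a closed bounded interval either coincide or agree at finitely many points. By induction, (8) and (12) therefore make each $\lambda_k(t)$ piecewise analytic, with finitely many pieces in bounded time.

Finally, without the denominator and the tie-break, (7) is smooth everywhere and reads $\dot\phi=-\sin\phi$. The field is then locally Lipschitz everywhere, so its flow is jointly continuous. The arguments above are unchanged, except that $q_1(t)\to q_1^*$ exactly when the initial state lies outside $\mathcal A$. ∎

## Appendix II. Proofs

### A. Proof of Lemma 1

Given $P\subseteq J$ with $|P|\ge2$, choose a partition into nonempty sets $I,I'$ that minimizes

$$\sum_{K\in\{I,I'\}}\sum_{i\in K}\|x_i-c(x|K)\|^2=\sum_{i\in P}\|x_i-c(x|P)\|^2-\frac{|I||I'|}{|P|}\,\|c(x|I)-c(x|I')\|^2.$$

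Splitting off one point different from $c(x|P)$ gives distinct centroids, so the minimizer has distinct centroids too. If (2) failed for some $i\in I$, then $I\ne\{i\}$, and moving $i$ to $I'$ would lower the left side. The same holds with $I$ and $I'$ exchanged. Start with $P=J$ and recurse. ∎

### B. Proof of Theorem 3

Each of the $\ell$ vertices between $A$ and $B$ strictly contains $A$ or $B$. A cluster of $\tau$ with this property contains $P_k$, so none of these vertices is among $P_1,\dots,P_{k-1}$. The tree $\sigma$ has only $n-k$ other nonsingleton clusters. Hence $2\le\ell\le n-k$, and

$$\binom{n-k-1}{2}<V(\sigma)\le\binom{n-k}{2}\le\binom{n-1}{2}.\tag{14}$$

The move (10) removes only $Q$, so it preserves $P_1,\dots,P_{k-1}$. In the first case of (10), the path $A,Q,G,Q',\dots$ becomes $A,A\cup Q',Q',\dots$. In the second, the path $A,Q,G,\dots$ becomes $A,G,\dots$. Either way it loses one vertex.

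If $P_k$ is still missing, $V$ therefore drops by one. Otherwise the new tree is $\tau$ or has a larger first missing index, and $V$ drops by (14).

To compute the move, locate $P_1,P_2,\dots$ in $\sigma$ successively. Once $L_j$ and $R_j$ have been located, $P_j$ is present exactly when they have the same parent, which takes constant time to test. Comparing depths and testing whether $B\subseteq Q'$ require only walks to the root. The total cost is $O(n)$. ∎

### C. Proof of Theorem 4

Once a vertex has been built, its points are only translated together. It therefore suffices to check each constraint at the vertex where it first arises. Spheres in different children of a vertex are disjoint because $D>2\rho$. Thus $z\in\mathrm{Conf}$.

Let $I,I'$ be siblings in $\sigma$ or in $\gamma$. They are disjoint unions of one or two consecutive children of a single vertex of the shared tree. Let $i\in I$ belong to the child $K$. Then

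$$\|c(z|K)-c(z|I)\|=\Big(1-\frac{|K|}{|I|}\Big)D\le D-\frac Dn.$$

All children making up $I'$ lie on one side of $K$, so $\|c(z|K)-c(z|I')\|\ge D$. Since $D/n>2\rho$ by (11),

$$\|z_i-c(z|I)\|\le D-\frac Dn+\rho<D-\rho\le\|z_i-c(z|I')\|.$$

So (2) holds strictly for both trees, which also forces sibling centroids to be distinct. These finitely many strict inequalities, together with (1), persist in a neighborhood of $z$ in $(\mathbb R^d)^J$.

Each vertex takes $O(n)$ scalar operations, and writing out $z$ takes $O(dn)$. ∎

## References

[1] O. Arslan, D. P. Guralnik and D. E. Koditschek, "Coordinated robot navigation via hierarchical clustering," arXiv:1507.01637, 2015; *IEEE Trans. Robotics*, vol. 32, 2016. Statement numbers refer to the arXiv version.

[2] O. Arslan, D. P. Guralnik and D. E. Koditschek, "Hierarchically clustered navigation of distinct Euclidean particles," *Proc. 50th Allerton Conf. on Communication, Control, and Computing*, 2012, pp. 946–953.

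[3] O. Arslan, D. P. Guralnik and D. E. Koditschek, "Navigation of distinct Euclidean particles via hierarchical clustering," *Algorithmic Foundations of Robotics XI* (WAFR 2014), pp. 19–36.

[4] O. Arslan, D. P. Guralnik and D. E. Koditschek, "Discriminative measures for comparison of phylogenetic trees," arXiv:1310.5202.

[5] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robotics and Automation*, vol. 8, 1992.

[6] H. G. Tanner and A. Boddu, "Multiagent navigation functions revisited," *IEEE Trans. Robotics*, vol. 28, 2012.

[7] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, 1999.

[8] A. D. Ames, X. Xu, J. W. Grizzle and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, 2017.

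[9] M. H. Cohen, E. Lavretsky and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220.

[10] E. D. Sontag, "Remarks on stabilization and input-to-state stability," *Proc. 28th IEEE Conf. on Decision and Control*, 1989.

[11] F. Murtagh, "The Haar wavelet transform of a dendrogram," *J. Classification*, vol. 24, 2007.

[12] D. P. Sinha, "Manifold-theoretic compactifications of configuration spaces," *Selecta Mathematica*, vol. 10, 2004.

[13] D. F. Robinson, "Comparison of labeled trees with valency three," *J. Combinatorial Theory, Ser. B*, vol. 11, 1971.

[14] L. Collienne and F. A. Matsen IV, "Tree rearrangement graphs admit paths of decreasing Robinson-Foulds distance," arXiv:2512.21397.

[15] M. Farber, "Configuration spaces and robot motion planning algorithms," arXiv:1701.02083.
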